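# Finitary Argumentation Frameworks Specified by Attack Expressions Have Dimension at Most Two

Claude

*Autonomous unpublished manuscript*

**Abstract.** Baroni, Cerutti, Dunne and Giacomin describe an infinite argumentation framework by a finite automaton and an *attack expression*. Since the arguments may be encoded in any way, it is not evident which regularly structured frameworks escape this formalism. We prove a limit that holds for every encoding: if such a framework is finitary, then it and all its induced subframeworks have asymptotic dimension at most two. The square grid attains the bound, and the cubic grid has no specification at all. Nor does any finitary specification have the same preferred or stable extensions as the symmetric cubic grid. Without finitarity, specifications can have infinite dimension, and one of them contains every countable framework as an induced subframework. We also determine the cost of passing the limit by replacing attacks with chains of auxiliary arguments. For grids of any fixed dimension at least three, chains of length $\Theta(\log n)$ within distance $n$ of the origin are necessary and sufficient. As applications, we classify the periodic frameworks that have a specification and give a three-clause logic program whose framework has none.

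## 1. Introduction

Dung's argumentation frameworks [12] may be infinite, but an algorithm can only be given a finite description. Baroni, Cerutti, Dunne and Giacomin [4] proposed such a description, the *AF specification* (AFS). Its arguments are the words of a regular language, and the attackers of an argument are obtained by evaluating an attack expression on it. They showed that conflict-freeness, admissibility, stability and completeness of a regular set of arguments are then decidable. They also argued, through a range of examples, that the formalism suits frameworks produced by a systematic, repetitive mechanism.

This paper asks how far that expressiveness extends. The difficulty is that the names of the arguments can be chosen freely. Baroni *et al.* themselves give a framework whose attacks cannot be expressed under the obvious encoding but can be expressed under another [4, Sect. 7.1]. To exclude a framework one must exclude every alphabet and every naming, including those that bear no visible relation to its structure.

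We do this with an invariant from large-scale geometry, Gromov's *asymptotic dimension*. There are three main results.

1. Every finitary AFS has dimension at most two, uniformly over its induced subframeworks (Theorem 1). The same holds without finitarity if the expression never concatenates an infinite language on the left. In particular, the cubic grid has no specification.
2. The bound is attained, and it fails for unrestricted specifications. These can have infinite dimension and can contain every countable framework as an induced subframework (Theorem 2).
3. Any injection of the $n\times n\times n$ grid into a fixed locally finite AFS separates two neighbours by distance $\Omega(\log n)$ (Theorem 3). A general construction with auxiliary arguments matches this bound (Theorem 4).

Section 2 introduces the running example and Section 3 recalls the background. Section 4 gives a normal form for attack expressions. Section 5 presents the dimension bound and Section 6 its quantitative counterpart. Section 7 applies them to extensions, periodic frameworks and logic programs. Section 8 discusses related work and Section 9 concludes. Appendix A collects tools on colourings, and the proofs are in Appendix B.

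## 2. Context and motivations

One motivation for infinite frameworks in [4, Sect. 2.3] is reasoning over unbounded time or space. The case studies developed there repeat a finite pattern along one axis. Reasoning about time and space together requires several axes.

**Example 1.** Let $e_1,\dots,e_d$ be the unit vectors. The framework $P_d$ has argument set $\mathbb N^d$, and each $p$ attacks $p+e_1,\dots,p+e_d$. The framework $C_d$ has argument set $\mathbb Z^d$, and $p$ and $p+e_i$ attack each other for all $p$ and $i$.

Thus $P_1$ is the infinite chain $AF_U$ of [4]. For an interpretation of $C_3$, read $(i,j,t)$ as a proposal that the station in cell $(i,j)$ transmit at time $t$. Adjacent stations may not transmit together, and no station may transmit twice in succession.

These frameworks are computable and have bounded degree and polynomial growth, so arguments from computability or growth do not exclude them. They also meet the abstract requirements of [4]. When coordinates are written in binary in parallel, the attackers of a regular set form a regular set, as do the arguments it attacks. The attack mapping is therefore *reasonable* and *invertible* in the terminology of that paper. Any obstacle must come from the particular operations allowed in attack expressions.

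## 3. Background notions

### 3.1. Frameworks and specifications

A *framework* is a set of arguments with a binary attack relation. It is *finitary* if each argument has finitely many attackers, and *locally finite* if in addition each argument attacks finitely many others. An *induced subframework* consists of a subset of the arguments and all attacks among them.

A set is *admissible* if it contains no attack and attacks all its attackers. A *preferred extension* is a maximal admissible set. A *stable extension* contains no attack and attacks every argument outside it. Every stable extension is preferred [12].

For languages over a finite alphabet $\Sigma$, put $L/K=\{u: uv\in L\text{ for some }v\in K\}$. The set $hd(L)$ consists of the first letters of the non-empty words of $L$, and $tl(L)$ consists of what remains when those letters are removed.

**Definition 1** ([4]). *Attack expressions* are given by the grammar
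$$a::=\sigma\mid I\mid a\cup a\mid K\cdot a\mid a\cdot K\mid a/K\mid K/a\mid a\cap K\mid hd(a)\mid tl(a),$$
where $\sigma\in\Sigma$ and $K$ is a regular language. The language $a(x)$ is obtained by substituting $\{x\}$ for $I$. An *AFS* consists of an attack expression $a$ and an automaton accepting a language $\mathcal X\subseteq\Sigma^+$. Its framework has argument set $\mathcal X$, and $y\in\mathcal X$ attacks $x\in\mathcal X$ exactly when $y\in a(x)$.

A framework is *specifiable* if it is isomorphic to the framework of some AFS. An AFS is finitary, or locally finite, if its framework is. It is *left-finite* if $K$ is finite in every subexpression of the form $K\cdot a$. All four case studies in [4, Sect. 7] are left-finite, including the two that are not finitary.

### 3.2. Asymptotic dimension

The *graph* of a framework joins two arguments when one attacks the other. We write $\operatorname{dist}$ for shortest-path distance, which may be infinite.

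**Definition 2.** Let $S$ be a set of vertices of a graph $G$. An *$r$-chain* is a finite sequence of vertices in which consecutive terms are at distance at most $r$. A *$(k,r,D)$-colouring* of $S$ uses at most $k$ colours, and the ends of every monochromatic $r$-chain in $S$ are at distance at most $D$. All distances are measured in $G$.

The graph $G$ has *(asymptotic) dimension* at most $n$ if for every $r\ge1$ there is a $D$ such that its vertex set has an $(n+1,r,D)$-colouring.

This is the colouring form of the usual definition [5, 8]. A line needs two colours, used on long alternating intervals. A plane needs three, as in a wall of large bricks.

**Example 1 (continued).** The frameworks $P_d$ and $C_d$ have dimension at least $d$. By the Hex theorem (Fact 1 in Appendix A), any colouring with $d$ colours has monochromatic $d$-chains joining opposite faces of arbitrarily large cubes.

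## 4. A normal form for attack expressions

An attack expression keeps a factor of its input and rewrites what lies on either side of it. We first make this precise.

**Definition 3.** A *rule* is a tuple $(U,W,V,U',V')$ of regular languages with $U$ finite. It generates the attacks
$$u'wv'\ \to\ uwv\qquad(u\in U,\ w\in W,\ v\in V,\ u'\in U',\ v'\in V').$$
We call $u'wv'$ the *attacker*, $uwv$ the *target* and $w$ the *core*.

**Proposition 1.** *Let $\mathcal X\subseteq\Sigma^+$ be regular.*

a. *The attack relation of any AFS on $\mathcal X$ is generated by finitely many rules. Conversely, the restriction to $\mathcal X$ of a relation generated by finitely many rules is the attack relation of an AFS.*

b. *The rules can be chosen with every $U'$ finite if the AFS is left-finite, with every $U'$ and $V'$ finite if it is finitary, and with every $U'$, $V'$ and $V$ finite if it is locally finite.*

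**Example 1 (continued).** Encode $(i,j)$ as $0^i\#1^j$. Then $P_2$ is specified by $\mathcal X=0^*\#1^*$ and $a=tl(I\cap0\Sigma^*)\cup(I/1)$. Each end of the word holds one coordinate.

## 5. The dimension of a specification

### 5.1. The upper bound

A word has two ends, which suggests that no third coordinate can be stored. This intuition needs care. A word can be rotated by deleting at one end and writing at the other, so it has no fixed middle and all of its contents are accessible. A single attack can also erase arbitrarily many letters. Theorem 2 below shows that the intuition is in fact wrong for general specifications. Our main theorem confirms it for two large classes.

**Theorem 1.** *Let an AFS be finitary or left-finite. For every $r$ there is a $D$ such that every induced subframework, with distances measured in that subframework, has a $(3,r,D)$-colouring. In particular, all these subframeworks have dimension at most two.*

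The set of arguments inducing the subframework is arbitrary. It need not be regular or even computable.

The proof first writes the words on a tape, so that the left end has an absolute position. When that position is confined to a bounded range, the graph is tree-like and has dimension one. Letting the position vary adds one more dimension. We then remove the tape by using the letters of a word to place reference marks that survive a bounded number of attacks. This works for all words except the nearly periodic ones, which form a set of dimension at most one.

Since $P_d$ and $C_d$ are finitary, any AFS for them would be finitary too. This gives the following.

**Corollary 1.** *For $d\ge3$, neither $P_d$ nor $C_d$ is specifiable.*

### 5.2. Sharpness

The framework $P_2$ shows that two cannot be lowered. The hypothesis cannot be dropped either.

**Theorem 2.**

a. *Let $K=0^*1$. The AFS with $\mathcal X=KK^*$ and $a=(K\cdot I)\cup(I\cdot K)$ has infinite dimension, although each of its arguments attacks at most two others.*

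b. *Let $\Sigma=\{0,1,2,\#\}$, $\mathcal X=\Sigma^+$ and*
$$a=(\Sigma^*\#)\cdot\big((I/\Sigma^*)\cap\{0,1,2\}^*\big)\cdot(\#\Sigma^*).$$
*Every countable framework is isomorphic to an induced subframework of this AFS.*

Thus a specification can exceed dimension two, but only if it concatenates an infinite language on the left and some argument has infinitely many attackers.

## 6. The cost of auxiliary arguments

A modeller may accept extra arguments that only relay attacks. An *odd subdivision* of a framework replaces each attack by a directed path of odd length whose inner arguments are new. In a complete labelling, the last inner argument of such a path has the same label as its source. Odd subdivision therefore preserves the complete, grounded, preferred and stable extensions, restricted to the original arguments.

The next theorem bounds the length of the paths from below. It also applies to any other locally finite simulation that keeps the original arguments distinct.

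**Theorem 3.** *For every locally finite AFS there is an $\eta>0$ such that, for all $n\ge2$, every injection of $\{0,\dots,n-1\}^3$ into its arguments sends some two grid neighbours to arguments at distance at least $\eta\log n$.*

For the converse, call a framework *automatic* if its arguments form a regular language of non-empty words and its attacks are recognised by an automaton reading both words in parallel, the shorter one padded on the right [3].

**Theorem 4.** *Every automatic framework of bounded degree has a specifiable odd subdivision in which the attack of $x$ on $y$ becomes a path of length $2\max(|x|,|y|)+3$.*

The binary encoding makes $P_d$ automatic with names of logarithmic length, and every subdivision of $P_d$ is locally finite. The two theorems therefore match.

**Corollary 2.** *Fix $d\ge3$. For an odd subdivision of $P_d$, let $s(n)$ be the greatest length of a path replacing an attack within $\{0,\dots,n-1\}^d$. Every specifiable odd subdivision has $s(n)=\Omega(\log n)$, and some specifiable odd subdivision has $s(n)=O(\log n)$.*

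## 7. The bounds at work

### 7.1. Specifying only the extensions

Isomorphism may be more than an application needs. One might accept different attacks, and any number of additional rejected arguments, provided that the extensions are right. The preferred and the stable extensions of $C_3$ are the maximal independent sets of the cubic grid.

**Proposition 2.** *Suppose that $\mathbb Z^3$ is mapped injectively into the arguments of an AFS, and that the images of the maximal independent sets are exactly its preferred extensions, or exactly its stable extensions. Then the AFS is neither finitary nor left-finite, and the map is not surjective.*

### 7.2. Periodic frameworks

A *pattern* is a finite, weakly connected directed multigraph on a set $Q$, with edges labelled by vectors in $\mathbb Z^d$. Its *periodic framework* has argument set $Q\times\mathbb Z^d$. An edge from $q$ to $q'$ with label $\lambda$ makes $(q,p)$ attack $(q',p+\lambda)$ for every $p$.

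Sum the labels along each closed walk of the pattern, negating those of edges traversed backwards. These sums form a subgroup of $\mathbb Z^d$, whose rank is the *rank* of the pattern. It can be computed from a spanning tree by Gaussian elimination.

**Proposition 3.** *The periodic framework of a pattern is specifiable if and only if the pattern has rank at most two.*

### 7.3. A logic program

Baroni *et al.* suggest deriving specifications from logic programs [4, Sect. 9]. Consider the following program over the terms $0,s(0),s(s(0)),\dots$
$$
\begin{aligned}
p(s(x),y,z)&\leftarrow \mathit{not}\ p(x,y,z)\\
p(x,s(y),z)&\leftarrow \mathit{not}\ p(x,y,z)\\
p(x,y,s(z))&\leftarrow \mathit{not}\ p(x,y,z)
\end{aligned}
$$
Apply Dung's translation with minimal supports, as in [4, Sect. 7.2]. For each $v\in\mathbb N^3$ there are four arguments with support $\{\mathit{not}\ p(v)\}$. One, $N_v$, concludes $\mathit{not}\ p(v)$. The others, $E_{v,i}$ for $i=1,2,3$, conclude $p(v+e_i)$. The only attacks are those of $E_{v,i}$ on the four arguments belonging to $v+e_i$.

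This framework is locally finite. Whenever the first coordinate of $v$ is positive, it contains the walk
$$N_v\leftarrow E_{v-e_1,1}\to E_{v,i}\to N_{v+e_i}.$$
Hence $v\mapsto N_{v+e_1}$ is an injection that keeps grid neighbours within distance three. By Theorem 3, the framework is not specifiable. An exact translation into specifications is thus impossible even for programs with one predicate and one unary function symbol.

## 8. Related work

The closest work is [4]. Its inexpressibility statements concern fixed encodings, and we know of no earlier geometric restriction on specifications that is independent of the encoding. Recent work by Andrews and San Mauro [2] and by Xu and Luo [20] studies the complexity of reasoning in computably finitary frameworks. That class includes all the grids considered here.

Graphs obtained by bounded rewriting at one end of a word are tree-like, as shown by Muller and Schupp [18]. The survey [3] covers later developments. Altenbernd [1] studies systems that rewrite a prefix or a suffix and compares them with ground tree rewriting. In those systems each end is rewritten independently of the other. Attack expressions couple the two ends and can simulate a queue, so negative results for such systems do not transfer.

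Asymptotic dimension is used as an obstruction to bounded-stretch injections by Benjamini, Schramm and Timár [6]. Bhatt *et al.* [7] prove that planar meshes need logarithmic dilation in butterfly networks, and Heath [15] extends their method topologically. Theorem 3 is in the same spirit. Its host graphs may contain the whole square grid, so the obstruction must come from the third dimension.

Our proofs borrow several ideas. We rely on the dimension bound for tree-like graphs [8, 13, 16, 19]. Lemma 1 is the standard union argument [5], and Lemma 3 is a special case of the Hurewicz-type theorem of [9], in the layered form used in [8]. The marking procedure adapts Krieger's marker lemma [17] and the first-mismatch labels of Cole and Vishkin [10]. Combining colourings of locally trivial pieces resembles the method of [11]. Theorem 2(a) uses the familiar Ramsey argument for shift graphs, and Theorem 4 uses the classical simulation of a tape by a rotating queue.

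## 9. Further work and conclusions

Finitary specifications reach dimension two and no further, whatever encoding is used. For periodic frameworks, rank at most two is exactly the condition for having a specification. Higher-dimensional grids can be recovered by subdividing attacks, at a cost that is logarithmic and cannot be reduced.

Two questions remain. We do not know whether an unrestricted AFS with additional rejected arguments can have exactly the extensions of $C_3$. Theorem 2(b) shows that the argument through induced subframeworks cannot settle this. We also do not know whether the logarithmic bound of Corollary 2 holds for subdivisions that merely occur as induced subframeworks of a finitary AFS.

## Appendix A. Tools on colourings

Besides Ramsey's theorem and the standard closure properties of regular languages and automatic relations [3], we use two known results.

**Fact 1** (Hex theorem [14]). *If $\{1,\dots,m\}^d$ is coloured with $d$ colours, then two opposite faces are joined by a monochromatic sequence whose consecutive points differ by at most one in each coordinate.*

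A *tree-decomposition* of a graph assigns a set of vertices, called a bag, to each node of a tree. Every edge lies in some bag, and the nodes whose bags contain a given vertex form a non-empty subtree.

**Fact 2.** *For every $k$ there is a $\Delta_k$ such that every graph with a tree-decomposition whose bags are unions of at most $k$ cliques has a $(2,1,\Delta_k)$-colouring.*

For finite graphs this follows from [13, Lemma 10], and also from [16, Corollary 5]. The hypothesis passes to induced subgraphs, so the infinite case follows by compactness [8, Theorem A.2].

**Lemma 1.** *Let $A$ and $B$ be sets of vertices of a graph.*

a. *If $A$ has a $(k,r,D)$-colouring and $B$ has a $(k,D+2r,D')$-colouring, then $A\cup B$ has a $(k,r,D'+2D+2r)$-colouring.*

b. *If $A$ has a $(k,r+2R,D)$-colouring, then the set of vertices within distance $R$ of $A$ has a $(k,r,D+2R)$-colouring.*

*Proof.* For (a), use the colouring of $B$ on $B$ and that of $A$ elsewhere. In a monochromatic $r$-chain, each maximal run outside $B$ has its ends within distance $D$. If the chain meets $B$, its terms in $B$ therefore form a $(D+2r)$-chain. The ends of that chain are within $D'$ of each other and within $D+r$ of the respective ends of the original chain.

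For (b), give each vertex the colour of a chosen vertex of $A$ within distance $R$. ∎

**Lemma 2.** *Let $\tau$ map a set $S$ of vertices of a graph to the nodes of a tree. For each node $t$, let $B_t$ be the set of $x\in S$ such that $t$ lies on the tree path from $\tau(x)$ to $\tau(y)$ for some $y\in S$ with $\operatorname{dist}(x,y)\le r$. If every $B_t$ is a union of at most $k$ sets of diameter at most $e$, where $e\ge r$, then $S$ has a $(2,r,e\Delta_k)$-colouring.*

*Proof.* Form a graph $H$ on $S$ by joining two vertices when they lie in a common $B_t$ and are at distance at most $e$. The nodes $t$ with $x\in B_t$ form a non-empty union of paths starting at $\tau(x)$. So the sets $B_t$ are a tree-decomposition of $H$, and each is a union of at most $k$ cliques. Vertices $x,y\in S$ at distance at most $r$ both lie in $B_{\tau(x)}$, so they are equal or adjacent in $H$. Apply Fact 2 to $H$. ∎

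**Lemma 3.** *Let $h$ be an integer function on the vertices of a graph, changing by at most $c\ge1$ along each edge. Suppose that, for all $j,k,r$, the set $h^{-1}[j,j+k]$ has a $(2,r,g(k,r))$-colouring. Then the graph has a $(3,r,f(r))$-colouring for every $r$, where $f$ depends only on $c$ and $g$.*

*Proof.* Put $s=cr$, $D=g(3s,r)$, $D'=g(s,D+2r)$ and $L_i=h^{-1}[is,(i+1)s)$. An $r$-chain cannot skip a layer $L_i$.

Give each $L_{4j+1}\cup L_{4j+2}\cup L_{4j+3}$ a $(2,r,D)$-colouring with colours 1 and 2, and then change colour 1 to colour 3 on $L_{4j+2}$. Give each $L_{4j}$ a $(2,D+2r,D')$-colouring with colours 1 and 3.

An $r$-chain of colour 2 stays in one of the triples, so its ends are within $D$. A chain of colour 3 stays in one even layer, so its ends are within $\max(D,D')$. A chain of colour 1 stays in some $L_{4j-1}\cup L_{4j}\cup L_{4j+1}$. Each of its runs outside $L_{4j}$ stays in one layer and has its ends within $D$. As in Lemma 1(a), the ends of the whole chain are within $D'+2D+2r$. ∎

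## Appendix B. Proofs

### B.1. Proofs of Section 4

**Proof of Proposition 1.** We write $\varepsilon$ also for $\{\varepsilon\}$. Let $[L,L']$ denote the rule $(\varepsilon,\varepsilon,L,\varepsilon,L')$, under which every word of $L'$ attacks every word of $L$.

Given a regular language $K$, any rule can be *split* into finitely many rules whose five languages are non-empty and each lie in one class of the syntactic congruence of $K$.

We show by induction on $a$ that the relation $y\in a(x)$ on $\Sigma^*$ is generated by finitely many rules. The expression $\sigma$ gives $[\Sigma^*,\{\sigma\}]$, and $I$ gives $(\varepsilon,\Sigma^*,\varepsilon,\varepsilon,\varepsilon)$. Union is immediate. The other operations distribute over unions, so it suffices to apply each to one rule $(U,W,V,U',V')$.

- For $K\cdot a$, replace $U'$ by $KU'$. For $a\cdot K$, replace $V'$ by $V'K$.
- For $a\cap K$, split with respect to $K$ and keep the rules with $U'WV'\subseteq K$.
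- For $K/a$, split with respect to $K$. Then $K/\{y\}$ is the same for all $y\in U'WV'$, and we take $[UWV,\,K/(U'WV')]$.
- For $hd(a)$, split with respect to each language $\sigma\Sigma^*$ and take $[UWV,\,hd(U'WV')]$.
- For $tl(a)$, the removed letter lies in $u'$, $w$ or $v'$. The first case gives $(U,W,V,tl(U'),V')$. If $\varepsilon\in U'$, the second gives $(U\sigma,\{z:\sigma z\in W\},V,\varepsilon,V')$ for each $\sigma$. If $\varepsilon\in U'\cap W$, the third gives $[UV,tl(V')]$.
- For $a/K$, split with respect to $K$. The cut before the removed suffix falls in $v'$, $w$ or $u'$. The first case gives $(U,W,V,U',V'/K)$. The second gives, for each syntactic class $C$ of $W$, the rule
$$\big(U,\ C,\ (W_C\cap(K/V'))\,V,\ U',\ \varepsilon\big),\qquad W_C=\{z: Cz\subseteq W\}.$$
The third gives $[UWV,\,U'/(K/(WV'))]$, because $K/(wV')$ does not depend on $w\in W$.

Finally, split with respect to $\mathcal X$ and keep the rules with $UWV\subseteq\mathcal X$ and $U'WV'\subseteq\mathcal X$.

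Throughout, $U$ remains finite, and $U'$ can become infinite only through $K\cdot a$ with $K$ infinite. In each final rule, an argument $uwv$ is attacked by all of $U'wV'$, and an argument $u'wv'$ attacks all of $UwV$. Since all five languages are non-empty, (b) follows.

Conversely, a rule is expressed by the union over $u\in U$ of
$$U'\cdot\Big(\big(tl^{|u|}(I\cap u\Sigma^*)/V\big)\cap W\Big)\cdot V',$$
and the empty relation is expressed by $I\cap\emptyset$. ∎

### B.2. Proofs of Section 5

**Proof of Theorem 1.** Consider first any finite set of rules in which $U$, $U'$ and $V'$ are finite. By Proposition 1 this covers finitary specifications. We may assume that these three languages are singletons $\{u\}$, $\{u'\}$ and $\{v'\}$. Let $c\ge1$ bound the lengths of these words.

Let $Y\subseteq\Sigma^*$ be arbitrary, and let $G$ be the graph that the rules induce on $Y$. An *instance* is a rule together with $w\in W$ and $v\in V$ such that the target $x=uwv$ and the attacker $y=u'wv'$ both lie in $Y$. Every instance satisfies
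$$|x|\ \ge\ |w|\ \ge\ |y|-2c.\tag{1}$$

Below, *bounded* means bounded in terms of the rules and the numerical parameters fixed in the step concerned. No bound depends on $Y$ or on the tree node being examined. A set is *small* if it is a union of boundedly many sets of diameter at most two.

Define a graph $\tilde G$ on $Y\times\mathbb Z$. The vertex $(x,h)$ represents $x$ written on a tape with its $i$-th letter at position $h+i$. We call $h$ the *offset*. For each instance, join $(x,h)$ to $(y,h')$ whenever $h+|u|=h'+|u'|$, that is, whenever the two copies of the core are aligned.

The offset changes by at most $c$ along an edge, and adding a constant to all offsets is an automorphism. The projection to $G$ does not increase distances. Every walk in $G$ lifts to $\tilde G$ with any prescribed initial offset.

*Step 1: cutting at a prefix.* An instance is *cut by* a word $t$ if $t=uwv_1$ for some factorisation $v=v_1v_2$. Its *type* is then its rule together with the language $\{z:v_1z\in V\}$. As each $V$ is regular, there are boundedly many types.

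Take two instances cut by $t$ with the same type, and write $t=uwv_1$ according to the first. The target of the second is $tz$ for some $z$ with $v_1z\in V$. It is therefore attacked by the attacker of the first, through the same rule. This proves:

> **(C)** For each $t$ and $h$, the targets $x$ of the instances cut by $t$ form a small set in $G$, and the vertices $(x,h)$ form a small set in $\tilde G$.

*Step 2: colouring $\tilde G$.* Fix $k$ and $r$, and put $S=Y\times[0,k]$. Walks of length at most $r$ from $S$ stay in $S'=Y\times[-cr,k+cr]$. Put $\kappa=k+cr+c$.

For $(x,h)\in S'$, let $\tau(x,h)$ be the possibly empty suffix of $x$ at tape positions greater than $\kappa$. Regard it as a node of the prefix tree $\Sigma^*$. The fibres of $\tau$ have bounded size.

Fix a node $t$. Let $F_t$ be the set of vertices of $S'$ whose image is within tree distance $c$ of $t$ or of the root. It has bounded size.

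Consider an edge in $S'$, with target $(x,h)$ and attacker $(y,h')$, such that $t$ lies on the tree path between their images. If $h'+|u'w|<\kappa$, then $|\tau(y,h')|<c$, so the attacker is in $F_t$. Otherwise, since $h+|u|\le\kappa$, we can write $w=w_1w_2$ with $h+|uw_1|=\kappa$. The two images are then $w_2v$ and $w_2v'$, and there are two possibilities.

- The node $t$ lies between $w_2$ and $w_2v'$. Again the attacker is in $F_t$.
- We have $t=w_2v_1$ for a prefix $v_1$ of $v$. Then the instance is cut by $st$, where $s=uw_1$ has length $\kappa-h$. There are boundedly many pairs $(s,h)$, so by (C) these targets form a small set.

Hence there is a small set, containing $F_t$, that meets every such edge.

Now consider the set $B_t$ of Lemma 2. Each of its vertices either has image $t$ or starts a walk of length at most $r$ that uses such an edge. So $B_t$ lies within distance $r$ of a small set, and is a union of boundedly many sets of diameter at most $2r+2$. Lemma 2 gives a $(2,r,g(k,r))$-colouring of $S$, and hence of all its translates.

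By Lemma 3, $\tilde G$ has a $(3,r,f(r))$-colouring for every $r$, with $f$ independent of $Y$.

*Step 3: nearly periodic words.* A word $z$ has *period* $p\ge1$ if $z_i=z_{i+p}$ whenever both letters exist. Call a word *$(m,N)$-plain* if it has the form $szs'$, where $|s|,|s'|\le m$ and $z$ has a period at most $N$. Factors of such words are again $(m,N)$-plain. The number of $(m,N)$-plain words of any one length is at most
$$N|\Sigma|^{2m+N}.\tag{2}$$

Fix $m,N,r$, and let $Z$ be the set of $(m,N)$-plain words in $Y$. We show that $Z$ has a $(2,r,D)$-colouring in $G$ with $D$ bounded.

Apply Lemma 2 with the path $\mathbb N$ as the tree and $\tau(z)=|z|$. It suffices to find, for each $n$, a small set meeting every walk of length at most $r$ from a word of $Z$ of length at least $n$ to a word of $Z$ of length at most $n$.

If the last word has length exactly $n$, it is one of boundedly many by (2). Otherwise, let $y$ be the first word of the walk that is shorter than $n$, and let $x$ be its predecessor.

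When two adjacent words both have length at least $n$, their core has length at least $n-2c$ by (1). Their prefixes of length $n$ therefore share a factor of length at least $n-2c$. If one of these prefixes is $(m',N)$-plain, the other is $(m'+2c,N)$-plain. It follows that the prefix of $x$ of length $n$ is $(m+2cr,N)$-plain. By (2), it is one of boundedly many words.

If $|x|\le n+2c$, this leaves boundedly many choices for $x$. If $|x|>n+2c$, then (1) forces $x$ to be the target and $y$ the attacker. In that case $|uw|\le c+|y|<n+c$, so the instance is cut by the prefix of $x$ of length $n+c$. There are boundedly many such prefixes, and by (C) these words $x$ form a small set. This completes the step.

*Step 4: marks.* Now fix the scale $r$ of the theorem, and put
$$R=f(r)+2r,\quad b=cR,\quad N=5b,\quad q=|\Sigma|^N(N+1)^N,\quad \ell=(q+4)N,\quad m=2\ell.$$
Let $Z$ be the set of $(m,N)$-plain words in $Y$. If $x\in Y\setminus Z$, then $|x|>2m$, and the *middle* $x_{m+1}\cdots x_{|x|-m}$ has no period at most $N$.

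For such an $x$, an index $1\le i\le m$ and $1\le p\le N$, let $j_p(i)$ be the least $j\ge0$ with $x_{i+j}\ne x_{i+j+p}$. It exists because the middle contains a mismatch at distance $p$. Give $i$ the *label*
$$\big(x_i\cdots x_{i+N-1},\ (j_p(i)\bmod(N+1))_{1\le p\le N}\big).$$
There are $q$ possible labels, which we order once and for all.

Indices $i$ and $i+p$ in $[1,m]$ with $1\le p\le N$ have different labels. If $j_p(i)<p$, their first components differ. Otherwise $j_p(i+p)=j_p(i)-p$, so their second components differ.

Mark indices of $[1,m]$ in $q$ rounds. In round $j$, mark each index that has the $j$-th label and is farther than $N$ from all earlier marks. At the end, distinct marks are more than $N$ apart, and every index is within $N$ of a mark. By induction on the rounds, whether an index is marked depends only on the labels within distance $qN$ of it.

Consider an instance whose target $x$ and attacker $y$ are both outside $Z$. Its core contains all letters of $y$ from index $c+1$ to the end of the middle of $y$. The label of an index of $y$ in $(c,m]$ is therefore determined inside the core. It equals the label of the aligned index of $x$, provided that the latter is at most $m$.

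Aligned indices differ by at most $c$, and $N\ge5c$. So each index in $[N,m-N]$ of either word has the same label as the aligned index of the other. If $|i-\ell|\le3N$, then $[i-qN,i+qN]\subseteq[N,m-N]$. We obtain:

> **(M)** Let $(x,h)$ and $(y,h')$ be adjacent in $\tilde G$, with $x,y\notin Z$, and let $|i-\ell|\le3N$. Then $i$ is marked in $x$ if and only if $i+h-h'$ is marked in $y$.

*Step 5: colouring $G$.* Let $Z^+$ be the set of words within distance $R$ of $Z$. Put $\ell_1=\ell$ and $\ell_2=\ell+3b$. For $j=1,2$, let $A_j$ be the set of words of $Y\setminus Z^+$ with no mark in $[\ell_j-b,\ell_j+b]$.

These two intervals are disjoint and their union has diameter $5b=N$, so at most one contains a mark. Hence $Y=A_1\cup A_2\cup Z^+$.

For $x\in A_j$, let $\mu_j(x)$ be the least mark that is at least $\ell_j$. Then
$$\ell_j+b<\mu_j(x)\le\ell_j+2N.$$
Define $\iota_j(x)=(x,-\mu_j(x))$, which places that mark at tape position zero.

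Let $x,y\in A_j$ with $\operatorname{dist}(x,y)\le R$. A shortest walk between them avoids $Z$. Lift it from $\iota_j(x)$, and write its last vertex as $(y,-\mu_j(x)-s)$. The offset stays within $b$ of its initial value, so $|s|\le b$.

An index of $[\ell_j-b,\ell_j+2N]$, shifted by at most $b$, remains within $3N$ of $\ell$. So (M) applies at every step of the walk. It shows that $y$ has a mark at $\mu_j(x)+s>\ell_j$ and no mark in
$$[\ell_j-b+s,\ \mu_j(x)+s)\ \supseteq\ [\ell_j,\ \mu_j(x)+s).$$
Thus $\mu_j(y)=\mu_j(x)+s$, and the lifted walk ends at $\iota_j(y)$.

Consequently, $\iota_j$ sends $r'$-chains in $A_j$ to $r'$-chains in $\tilde G$ for every $r'\le R$. Since projection does not increase distances, the colourings of Step 2 pull back to a $(3,r,f(r))$-colouring of $A_1$ and a $(3,R,f(R))$-colouring of $A_2$.

Lemma 1(a) combines them into a $(3,r,D_0)$-colouring of $A_1\cup A_2$, with $D_0$ bounded. Step 3, applied at scale $D_0+2r+2R$, and Lemma 1(b) give a $(2,D_0+2r,D_1)$-colouring of $Z^+$, with $D_1$ bounded. One more application of Lemma 1(a) gives the required colouring of $Y$.

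*Step 6: left-finite specifications.* Now only $U$ and $U'$ are assumed finite. Let $G$ again be the graph induced on a set $Y$. Introduce a new letter for each rule $\rho=(U,W,V,U',V')$, and replace the rule by
$$(U,W,V,\{\rho\},\varepsilon)\quad\text{and}\quad(U',W,V',\{\rho\},\varepsilon).$$
Add to $Y$ each word $\rho w$ such that $w\in W$ and both $UwV$ and $U'wV'$ meet $Y$. Steps 1–5 apply to the graph $G'$ that the new rules induce on the enlarged set.

Every edge of $G$ corresponds to a path of length two in $G'$. Every edge of $G'$ joins an added word to a word of $Y$. Two neighbours of $\rho w$ are within distance two in $G$, because every word of $Y\cap U'wV'$ attacks every word of $Y\cap UwV$, and both sets are non-empty. Thus
$$\operatorname{dist}_G\le\operatorname{dist}_{G'}\le2\operatorname{dist}_G\quad\text{on }Y.$$
A $(3,2r,D)$-colouring of $G'$ therefore restricts to a $(3,r,D)$-colouring of $G$. ∎

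**Proof of Theorem 2.** For (a), identify $0^{i_1}1\cdots0^{i_n}1$ with the sequence $(i_1,\dots,i_n)$. A sequence attacks exactly the non-empty sequences obtained by deleting its first or last entry.

Suppose that there is a $(k,2,D)$-colouring, and take $n>D$. By Ramsey's theorem, there are $i_1<\dots<i_{2n}$ all of whose subsequences of length $n$ have the same colour. The windows $(i_j,\dots,i_{j+n-1})$, for $1\le j\le n+1$, form a monochromatic 2-chain, since consecutive windows have a common attacker. The first and last windows share no entry, and each edge introduces at most one entry. Their distance is at least $n>D$, a contradiction.

For (b), note that $y$ attacks $x$ exactly when $\#p\#$ is a factor of $y$ for some $\#$-free prefix $p$ of $x$.

Number the arguments of the given framework $1,2,\dots$ Let $\beta_j\in\{0,1\}^j$ have $i$-th letter 1 exactly when $i$ attacks $j$. Put
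$$x_j=\beta_j\,2\,\#p_1\#\cdots\#p_k\#,$$
where $p_1,\dots,p_k$ list all words of $\{0,1\}^{j-1}1$, together with the words $\beta_i2$ such that $i<j$ and $j$ attacks $i$. The words $x_j$ are distinct.

Now $x_i$ attacks $x_j$ exactly when a word listed in $x_i$ is a prefix of $\beta_j2$. A listed word of the first kind does this exactly when $i\le j$ and $i$ attacks $j$. One of the second kind does so exactly when $i>j$ and $i$ attacks $j$. ∎

### B.3. Proofs of Section 6

**Proof of Theorem 3.** By Proposition 1, we may assume that all the words $u,v,u',v'$ in the rules have length at most $c$. We use the graph $\tilde G$ and the plain words of B.2, with $Y=\mathcal X$. Implied constants depend only on the AFS.

Call $h$ and $h+|x|$ the *ends* of $(x,h)$. Along an edge each end moves by at most $c$, and the letters at tape positions in $(h+c,\,h+|x|-c]$ are retained.

Suppose that along a walk from $(x,h)$ both ends stay within $b\ge1$ of their initial values. Then the letters at positions in $(h+b+c,\,h+|x|-b-c]$ never change. This has two consequences.

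1. At most $2^{O(b)}$ vertices can be reached from $(x,h)$ by such walks, however long they are. Each is determined by its ends and by $O(b)$ letters.
2. If a walk of length at most $4r$, with $r\ge1$, joins $(x,h)$ to $(x,h')$ and $h'\ne h$, then $x$ is $(5cr,4cr)$-plain. Indeed, take $b=4cr$. The unchanged letters satisfy $x_i=x_{i+h-h'}$, so they form a word with period $|h-h'|\le4cr$.

Let $\varphi$ be an injection of $\{0,\dots,n-1\}^3$ that keeps grid neighbours within distance $r$. Necessarily $r\ge1$, so it suffices to prove $r=\Omega(\log n)$ for large $n$.

Call a grid point *bad* if its image is $(5cr,4cr)$-plain. The images have $O(rn)$ different lengths, so by (2) there are at most $n2^{O(r)}$ bad points.

Put $m=\lfloor\sqrt n\rfloor$. The grid contains $m^3$ disjoint subcubes of side $m$. If each contains a bad point, then $m^3\le n2^{O(r)}$ and we are done. Otherwise, let $Q$ be one without bad points.

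For each grid edge $pp'$ in $Q$, choose a walk of length at most $r$ from $\varphi(p)$ to $\varphi(p')$, and choose a lift of it. Let $\delta(p,p')=-\delta(p',p)$ be the change of offset. Translates of these lifts can be concatenated, so by consequence 2 the sum of $\delta$ around every unit square is zero.

The unit squares generate all cycles of $Q$. Hence there is a function $h:Q\to\mathbb Z$ with $\delta(p,p')=h(p')-h(p)$. The injection $\tilde\varphi(p)=(\varphi(p),h(p))$ keeps grid neighbours within distance $r$ in $\tilde G$.

Let $\psi_1(p)$ and $\psi_2(p)$ be the ends of $\tilde\varphi(p)$, and put $s=3cr$. Colour $p$ with a residue modulo three that differs from both $\lfloor\psi_1(p)/s\rfloor$ and $\lfloor\psi_2(p)/s\rfloor$.

Fact 1 gives a monochromatic sequence with at least $m$ distinct points. The images of consecutive points are joined by walks of length at most $3r$. At each step, therefore, each $\lfloor\psi_i/s\rfloor$ changes by at most one. It avoids one residue modulo three, so it takes at most two consecutive values on the whole sequence.

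Concatenating these walks gives a walk through at least $m$ distinct vertices, along which both ends stay within $3s$ of their initial values. By consequence 1, $m\le2^{O(r)}$. ∎

**Proof of Theorem 4.** Classify each attack $(x,y)$ of $x$ on $y$ by two numbers: the rank of $y$ among the targets of $x$, and the rank of $x$ among the attackers of $y$, both in length-lexicographic order. This partitions the attacks into finitely many partial injections $E_j$. They are first-order definable from automatic relations and hence are automatic.

Let $M_j$ be a deterministic automaton accepting the padded pairs of $E_j$, reading from left to right. Write $q_0$ for its initial state and $\bot$ for the padding symbol.

Take $(x,y)\in E_j$, padded to length $n=\max(|x|,|y|)$. For $0\le i\le n$, write the padded words as $\alpha\gamma$ and $\beta\zeta$, with $|\alpha|=|\beta|=i$. Let $q$ be the state reached on $(\alpha,\beta)$. Using new letters $[j,q,0]$, $[j,q,1]$ and $\#$, put
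$$z_i^b=[j,q,b]\,\gamma\,\#\,\beta\qquad(b=0,1).$$
Replace the attack by the path
$$x\to z_0^0\to z_0^1\to z_1^0\to z_1^1\to\cdots\to z_n^0\to z_n^1\to y,$$
which has length $2n+3$.

The new arguments form a regular language. For fixed $j,q,b$, the word $\gamma$ ranges over the first components of pairs accepted from $q$. Independently, $\beta$ ranges over the second components of pairs leading to $q$.

Each new argument occurs on only one path, and only once there. Suppose that $(\alpha,\zeta)$ and $(\alpha',\zeta')$ both complete $[j,q,b]\gamma\#\beta$ to an accepted pair as above. Then $(\alpha\gamma,\beta\zeta')$ is also accepted. Since $E_j$ is a partial injection, $\zeta=\zeta'$ and $\alpha=\alpha'$. The position on the path is determined by $|\beta|$ and $b$.

Every attack on the paths has one of the following forms. Here $x$ and $y$ are original arguments, $k\ge0$, and $M_j$ moves from $q$ to $q'$ on $(\sigma,\sigma')$.
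$$
\begin{aligned}
x&\to[j,q_0,0]\,x\,\bot^k\#, &\qquad [j,q,0]\,z&\to[j,q,1]\,z,\\
[j,q,1]\,\sigma z&\to[j,q',0]\,z\sigma', &\qquad [j,q,1]\,\#\,y\,\bot^k&\to y.
\end{aligned}
$$
These attacks are generated by finitely many rules.

Conversely, any such attack between two arguments lies on one of the paths. This is immediate except for the third form. There, write $z=\gamma\#\beta$. Since the attacker is an argument, some $(\alpha,\beta)$ leads to $q$. Since the target is an argument, some $(\gamma,\zeta)$ is accepted from $q'$. Thus $(\alpha\sigma\gamma,\beta\sigma'\zeta)$ is accepted, and the two arguments are consecutive on its path. Proposition 1(a) completes the proof. ∎

### B.4. Proofs of Section 7

**Proof of Proposition 2.** Identify the points of $\mathbb Z^3$ with their images. Under either hypothesis, every maximal independent set of the grid is a preferred extension. Two non-adjacent points lie in a common such set, so neither attacks the other.

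Now take adjacent points. By symmetry, let them be $p=(0,0,0)$ and $p'=(1,0,0)$. Let $T$ consist of the eight points
$$(-1,\pm1,0),\quad(-1,0,\pm1),\quad(2,\pm1,0),\quad(2,0,\pm1).$$
Both $T\cup\{p\}$ and $T\cup\{p'\}$ are independent. Every neighbour of $p$ or $p'$, other than these two points, has a neighbour in $T$.

Extend $T\cup\{p\}$ to a maximal independent set $S$. Then $S'=(S\setminus\{p\})\cup\{p'\}$ is also a maximal independent set. The union $S\cup S'$ attacks all its attackers, but it is not admissible, since $S$ is preferred. It therefore contains an attack, which can only be between $p$ and $p'$.

So the subframework induced on $\mathbb Z^3$ has the cubic grid as its graph, and has dimension at least three. By Theorem 1, the AFS is neither finitary nor left-finite. If the map were surjective, the AFS would be finitary. ∎

**Proof of Proposition 3.** Let $\Lambda$ be the group of sums along closed walks.

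Suppose that its rank is at least three. Choose three closed walks at one vertex $q$ with linearly independent sums $\lambda_1,\lambda_2,\lambda_3$. The map
$$(i,j,k)\mapsto(q,\ i\lambda_1+j\lambda_2+k\lambda_3)$$
is injective and keeps grid neighbours within a bounded distance. The framework is locally finite, so by Theorem 3 it is not specifiable.

Suppose that the rank is at most two. Let $g(q)$ be the sum of the labels along the path from a fixed root to $q$ in a spanning tree. Renaming $(q,p)$ as $(q,p-g(q))$ moves every label into $\Lambda$.

Choose coset representatives $p_k$ for $\Lambda$ in $\mathbb Z^d$, indexed by $\mathbb N$ or a finite initial segment of it. Choose a basis $\lambda_1,\lambda_2$ of $\Lambda$. If the rank is smaller, fix the missing coordinates below at zero. Using letters $+$ and $-$, put $\bar i=(+)^i$ for $i\ge0$ and $\bar i=(-)^{|i|}$ for $i<0$. Encode the argument $(q,\,p_k+i\lambda_1+j\lambda_2)$ as
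$$q\ \bar i\ \#\ 0^k\ \#\ \bar j.$$
These words form a regular language.

An edge of the pattern changes $q$, leaves $k$ unchanged, and adds constants to $i$ and $j$. After distinguishing the signs and finitely many small values of $i$ and $j$, this rewrites a bounded prefix and a bounded suffix. The attacks are thus given by finitely many rules, and Proposition 1(a) applies. ∎
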